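\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\allowdisplaybreaks

\def\x{\boldsymbol{x}}
\def\xb{\bar{\boldsymbol{x}}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\ba{\boldsymbol{a}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\bg{\boldsymbol{g}}
\def\bh{\boldsymbol{h}}
\def\bq{\boldsymbol{q}}
\def\br{\boldsymbol{r}}
\def\bxi{\boldsymbol{\xi}}
\def\zero{\boldsymbol{0}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\U{\mathcal{U}}
\def\R{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\begin{document}

\title{On the Recovery of Transform-Sparse Images from Random Measurements by Plug-and-Play BM3D}
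\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Plug-and-play (PnP) ADMM with a decreasing noise level converges for bounded denoisers and data terms with bounded gradient, but this does not relate its limit to the true image. Known recovery guarantees for PnP assume, for example, a linear or Lipschitz denoiser, and do not cover BM3D. We prove a recovery theorem for the full two-stage BM3D, with its groups, Wiener factors and aggregation weights recomputed at every call. One Gaussian matrix with $O(s\log(ed/s))$ orthogonalized rows suffices, with high probability, to recover every $d$-pixel image that has at most $s$ nonzero BM3D coefficients under each admissible grouping. Convergence is linear for a geometric noise schedule, and recovery is stable under arbitrary measurement noise and approximate sparsity. The theorem holds for PnP-ISTA, and for PnP-ADMM with an exact data constraint, a rescaled multiplier, and an alternating penalty that is decoupled from the noise level. If the noise level in this ADMM follows the adaptive rule of Chan et al., then for noiseless data and sparse images the limit is the ground truth in all three cases of the rule. For PnP-ISTA with Haar block transforms, $O(s\log^7 d)$ variable-density Fourier samples also suffice. The constants depend on parameters such as the group size and the overlap of search regions, and the bounds are informative for general piecewise-constant images only when the blocks are large.
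\end{abstract}

\section{Introduction}
\label{sec:intro}

Many imaging tasks call for estimating an image $\xb\in\R^d$ from $m<d$ linear measurements
\begin{equation}
\label{eq:model}
\y=A\xb+\bxi,
\end{equation}
where $\bxi$ is noise. Plug-and-play (PnP) methods \cite{PnP} alternate between a step that enforces \eqref{eq:model} and a call to a denoiser $\D_\sigma$ of strength $\sigma$. The classical choice is BM3D \cite{BM3D}, which has been used with success for compressed sensing \cite{Egiazarian,Metzler,Xue} and magnetic resonance imaging \cite{Eksioglu}. It is hard to analyze, because it thresholds, regroups and reweights its input discontinuously.

Chan et al.\ \cite{Chan} proposed a PnP-ADMM algorithm aimed at such denoisers. It lowers $\sigma$ according to an adaptive rule, and asks only that $\D_\sigma$ move its input by $O(\sigma\sqrt d)$. Gavaskar and Chaudhury \cite{GC} completed the convergence proof, and remarked that this boundedness condition is hard to check for BM3D. The rule remains in use for score-based denoisers \cite{Shrestha}. However, the theorem in \cite{Chan,GC} says only that a limit exists. One would like to know that the limit is the image that was measured.

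Later work obtains stronger conclusions by asking more of the denoiser. Convergence is known when its residual has a small Lipschitz constant \cite{Ryu}, and decreasing noise levels have been analyzed for posterior-mean and proximal denoisers \cite{Pesme,Hurault}. The closest recovery results are those of Liu et al.\ \cite{Liu}, who assume a Lipschitz residual and a restricted eigenvalue condition on the range of the denoiser, and of Gavaskar et al.\ \cite{GAC}, who treat linear denoisers that are independent of $A$. Recovery with posterior-mean and neural denoisers is studied in \cite{Wolf}. The error of message passing with BM3D is predicted well by state evolution \cite{Metzler}, but the proof of state evolution in \cite{Berthier} requires Lipschitz denoisers and is asymptotic in $d$. We are not aware of a published recovery guarantee for PnP with BM3D itself.

In this letter, we give such a guarantee for random measurements and for images that are sparse, or nearly sparse, in the transform domain of BM3D. The denoiser is not frozen, linearized or symmetrized, and its groups and weights may be chosen by any rule. For orthogonalized Gaussian measurements, we treat PnP-ISTA and a version of PnP-ADMM whose data term, multiplier scaling and penalty schedule differ from those in \cite{Chan}. For Fourier measurements, we treat PnP-ISTA with Haar block transforms. We also verify that BM3D is a bounded denoiser, and show that the original algorithm with a least-squares data term does not have the exact recovery property.

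The proof avoids comparing the outputs of BM3D at two nearby inputs. We instead construct one convex set, independent of the image and of $\sigma$, that contains the rescaled denoising error for every choice of groups and weights, provided the input error is small in the dual norm. Although the weights vary over a continuum, this set is small enough for $A$ to be nearly isometric on it. Several ingredients come from earlier work. The description of BM3D by analysis and synthesis operators is due to \cite{Danielyan}, where the groups are held fixed. Restricted isometries were used for iterative thresholding in \cite{IHT}, for continuation in \cite{XiaoZhang}, and for a fixed redundant dictionary in \cite{CENR}. The Fourier sampling density is that of \cite{KW}.

Section \ref{sec:background} describes the algorithms and the denoiser. In Section \ref{sec:results}, we state the theorem and deduce it from two lemmas. The remaining proofs are in Section \ref{sec:proofs}.

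\section{Background}
\label{sec:background}

Given a data-fidelity term $f$, the algorithm in \cite{Chan} computes
\begin{align}
\x_{k+1}&=\arg\min_{\x}\ f(\x)+\frac{\rho_k}{2}\nm{\x-\bv_k+\bu_k}^2,\label{eq:x}\\
\bv_{k+1}&=\D_{\sigma_k}(\x_{k+1}+\bu_k),\label{eq:v}\\
\bu_{k+1}&=\bu_k+\x_{k+1}-\bv_{k+1},\label{eq:u}
\end{align}
with $\rho_k=\lambda/\sigma_k^2$ for a fixed $\lambda>0$. Here $\nm{\cdot}$ denotes the Euclidean norm, and for matrices the operator norm. Let $\Delta_{k+1}$ be the sum of $\nm{\x_{k+1}-\x_k}$, $\nm{\bv_{k+1}-\bv_k}$ and $\nm{\bu_{k+1}-\bu_k}$, divided by $\sqrt d$. Written in terms of the noise level, the adaptive rule is
\begin{equation}
\label{eq:rule}
\sigma_{k+1}=
\begin{cases}
\sigma_k/\sqrt\gamma,&\Delta_{k+1}\ge\eta\Delta_k\quad(\text{condition }C_1),\\
\sigma_k,&\Delta_{k+1}<\eta\Delta_k\quad(\text{condition }C_2),
\end{cases}
\end{equation}
where $\gamma>1$, $0<\eta<1$, and $\Delta_0\ge0$ is arbitrary. A run is in case $S_1$ if $C_1$ holds for all large $k$, in case $S_2$ if $C_2$ does, and in case $S_3$ otherwise. By \cite{Chan,GC}, the iterates converge in each case if $\nabla f$ is bounded and there is a constant $K$ with
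\begin{equation}
\label{eq:bounded}
\nm{\D_\sigma(\z)-\z}^2\le Kd\sigma^2\qquad(\z\in\R^d,\ \sigma>0).
\end{equation}

We next describe BM3D \cite{BM3D}. A \emph{block} is a $b\times b$ square of pixels. The image is covered by a fixed set of \emph{reference} blocks, each contained in its own fixed \emph{search region}. A \emph{grouping} assigns to each reference $p$ an ordered list, or \emph{group}, of at most $N$ blocks in its search region, one of which is $p$.

Given a grouping, the analysis operator $\Phi:\R^d\to\R^J$ stacks the blocks of each group and applies an invertible three-dimensional transform to the stack. The transform depends only on the size of the group and on the stage of BM3D. We pad with zeros, so that each reference owns $Nb^2$ of the $J$ coordinates.

The synthesis operator $\Psi:\R^J\to\R^d$ discards the padding, inverts the transforms, and averages the resulting block estimates. At pixel $i$, the estimate of block $q$ from group $p$ receives the share
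\begin{equation}
\label{eq:share}
\pi_{pq}(i)=\frac{w_p\,\chi_q(i)}{\sum_{p',q'}w_{p'}\,\chi_{q'}(i)}.
\end{equation}
The sum is over all groups and their blocks, the $w_p>0$ are \emph{weights}, and $\chi_q$ is a fixed window, placed on $q$ and extended by zero. The shares at a pixel sum to one, so $\Psi\Phi=I$.

BM3D computes a pilot estimate $\hat\z$ and then its output:
\begin{equation}
\label{eq:bm3d}
\hat\z=\Psi_1\Lambda_1\Phi_1\z,\qquad \D_\sigma(\z)=\Psi_2\Lambda_2\Phi_2\z.
\end{equation}
The matrices $\Lambda_1$ and $\Lambda_2$ are diagonal. They perform hard thresholding, with a parameter $\tau>0$, and Wiener filtering:
\begin{equation*}
(\Lambda_1)_{jj}=\mathbf 1_{\{|(\Phi_1\z)_j|>\tau\sigma\}},\quad
(\Lambda_2)_{jj}=\frac{(\Phi_2\hat\z)_j^2}{(\Phi_2\hat\z)_j^2+\sigma^2}.
\end{equation*}
In \cite{BM3D}, the groupings are found by block matching, and the weights are computed from $\Lambda_1$ and $\Lambda_2$. We allow arbitrary groupings and positive weights in each stage of each call. Our only assumption concerns the fixed design parameters.

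\begin{assumption}
\label{asm:design}
There is an integer $L$ with the following properties. Each search region has at most $Lb^2$ pixels and meets at most $L$ search regions, itself included. The transforms and their inverses have norm at most $L$. On its block, the window takes values in $[1/L,1]$ and has variation at most $L$ along each row and column.
\end{assumption}

Any fixed parameter profile of BM3D satisfies this with $L$ independent of $d$. Moreover, $L$ is independent of $b$ if the reference spacing and the search width are proportional to $b$, the transforms are orthonormal, and the window is a Kaiser window of fixed shape. By \emph{Haar BM3D} we mean that $b\ge2$ is a power of two and that, in both stages, the transform is the orthonormal Haar transform on each block followed by a transform across the group. The Haar basis is the one supported on dyadic squares.

Assumption \ref{asm:design} is in force from now on. The letter $C$ denotes constants that depend only on $L$, $N$ and $\tau$, and may change from line to line. A pixel lies in at most $L$ search regions, and hence in at most $NL$ grouped blocks. It follows that there are at most $Ld/b^2$ references, and that
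\begin{equation}
\label{eq:norms}
d\le J\le NLd,\qquad \nm{\Phi}\le C,\qquad \nm{\Psi}\le C.
\end{equation}

\begin{proposition}
\label{prop:original}
(a) BM3D satisfies \eqref{eq:bounded} with $K=C$.

(b) Let $f(\x)=\frac12\nm{A\x-A\xb}^2$ and $\bv_0=\bu_0=\zero$. For any $A$, $\lambda$, $\rho_0$, $\gamma$ and $\eta$, and all sufficiently small $\nm{\xb}$, the iteration \eqref{eq:x}--\eqref{eq:rule} with BM3D gives $\bv_k=\zero$ for every $k$.
\end{proposition}

Thus BM3D is covered by \cite{Chan,GC}, but exact recovery requires some change to the algorithm. We consider two sensing models, both with $m\le d/2$.

\emph{Model (G).} Let $G$ be an $m\times d$ matrix of independent standard Gaussians, and let $A=\sqrt{d/m}\,(GG^\top)^{-1/2}G$. Then $AA^\top=(d/m)I$. Measurements taken with $G$ can be converted to this form.

\emph{Model (F).} The image is a square whose side $\sqrt d$ is a power of two. Frequencies $\omega_1,\ldots,\omega_m\in\mathbb Z^2\cap(-\sqrt d/2,\sqrt d/2]^2$ are drawn independently with probability $P(\omega)\propto1/(1+\nm{\omega}^2)$. We set $(A\x)_i=(F\x)(\omega_i)/\sqrt{mP(\omega_i)}$, where $F$ is the unitary discrete Fourier transform, and make $A$ real by stacking real and imaginary parts. As in \cite{KW}, $\bxi$ is the noise in these weighted samples.

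For model (G), we keep \eqref{eq:x} and \eqref{eq:v}, and take $f$ to be the indicator function of $\{\x:A\x=\y\}$. We start from $\bu_0=\zero$ and rescale the multiplier when the penalty changes, as is usual in ADMM \cite[Sec.~3.4.1]{Boyd}:
\begin{equation}
\label{eq:u_new}
\bu_{k+1}=\frac{\rho_k}{\rho_{k+1}}\,(\bu_k+\x_{k+1}-\bv_{k+1}).
\end{equation}
The penalty is no longer tied to $\sigma_k$. With $\kappa=d/m-1\ge1$ and a small $\beta>0$, it alternately falls and rises:
\begin{equation}
\label{eq:rho}
\frac{\rho_k}{\rho_{k+1}}=
\begin{cases}
\kappa,&k\text{ even},\\
\beta/\kappa,&k\text{ odd}.
\end{cases}
\end{equation}
Below, \emph{ADMM} refers to this algorithm. The fall lengthens the data step by the factor $d/m$ familiar from turbo compressed sensing \cite{Xue}, and the rise damps the old multiplier. For both models we also consider \emph{ISTA},
\begin{equation}
\label{eq:ista}
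\bv_{k+1}=\D_{\sigma_k}\big(\bv_k+A^\top(\y-A\bv_k)\big),
\end{equation}
which is the BM3D-IT iteration of \cite{Metzler}, apart from the choice of $\sigma_k$. The noise levels may be any positive numbers, chosen adaptively or not, such that
\begin{equation}
\label{eq:schedule}
\sigma_0\ge\sqrt d\,\nm{\bv_0-\xb},\qquad \sigma_k/2\le\sigma_{k+1}\le\sigma_k.
\end{equation}
For instance, $\sigma_0=d$ works if $\bv_0,\xb\in[0,1]^d$, and the rule \eqref{eq:rule} is allowed if $\gamma\le4$.

\section{Main Result}
\label{sec:results}

We first define a measure of sparsity at a given noise level.

\begin{definition}
\label{def:sparsity}
For $\sigma>0$, let
\begin{equation*}
\mu_\sigma(\x)=\max_\Phi\ \sum_{j=1}^J\min\big\{1,\,|(\Phi\x)_j|/\sigma\big\},
\end{equation*}
where $\Phi$ ranges over both stages and all groupings. Let $\mu_0(\x)$ be the largest number of nonzero entries of any such $\Phi\x$. For given $s$, $\xb$ and $\bxi$, the \emph{floor} is
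\begin{equation*}
\sigma_*=\inf\big\{\sigma>0:\ \mu_\sigma(\xb)\le s,\ \nm{\bxi}\le\sigma\sqrt s\big\}.
\end{equation*}
\end{definition}

Since $\mu_\sigma$ is continuous and nonincreasing in $\sigma$, both inequalities hold for every positive $\sigma\ge\sigma_*$. The floor is zero if $\bxi=\zero$ and $\mu_0(\xb)\le s$.

\begin{theorem}
\label{thm:main}
Let $\D_\sigma$ be BM3D under Assumption \ref{asm:design}. There is a constant $C_0$, depending only on $L$, $N$ and $\tau$, with the following property. Let $1\le s\le d$ and $m\le d/2$, and consider one of two settings:
\begin{itemize}
\item[(i)] model (G), $m\ge C_0s\log(ed/s)$, and either ADMM with $\beta\le1/C_0$ or ISTA;
\item[(ii)] model (F), $m\ge C_0s\log^7d$, Haar BM3D, and ISTA.
\end{itemize}
With probability at least $1-e^{-m/C_0}$ in (i), and $1-1/d$ in (ii), the following hold simultaneously for all $\xb$, $\bxi$, $\bv_0$ and all noise levels satisfying \eqref{eq:schedule}.
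\begin{itemize}
\item[(a)] For every $k$ with $\sigma_k\ge\sigma_*$,
\begin{equation}
\label{eq:error}
\nm{\bv_{k+1}-\xb}\le C_0\,\sigma_k\sqrt s.
\end{equation}
\item[(b)] In setting (i), let $\bxi=\zero$ and $\mu_0(\xb)\le s$. If ADMM is run with the rule \eqref{eq:rule} and $\gamma\le4$, then $(\x_k,\bv_k,\bu_k)\to(\xb,\xb,\zero)$ in each of the cases $S_1$, $S_2$ and $S_3$.
\end{itemize}
\end{theorem}

If $\sigma_*=0$ and $\sigma_k=2^{-k}\sigma_0$, then \eqref{eq:error} gives linear convergence to the ground truth. If $\sigma_*>0$, it need not be known, since a stopping rule in the manner of Lepskii \cite{Lepskii} attains the same accuracy up to a constant.

\begin{corollary}
\label{cor:stop}
On the event in Theorem \ref{thm:main}, let $\sigma_k=2^{-k}\sigma_0$ satisfy \eqref{eq:schedule} with $\sigma_0\ge\sigma_*$. Return $\bv_k$ for the first $k\ge1$ with $\nm{\bv_{k+1}-\bv_k}>3C_0\sigma_k\sqrt s$, or $\lim\bv_k$ if there is no such $k$. The result is within $8C_0\sigma_*\sqrt s$ of $\xb$.
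\end{corollary}

\begin{proof}
By \eqref{eq:error}, the test is not triggered while $\sigma_k\ge\sigma_*$. This settles the case $\sigma_*=0$. Otherwise, let $n$ be the last index with $\sigma_n\ge\sigma_*$, so that $\sigma_n<2\sigma_*$. The error of $\bv_{n+1}$ is at most $C_0\sigma_n\sqrt s$, and the steps accepted after it have total length at most $3C_0\sigma_n\sqrt s$.
\end{proof}

For Haar BM3D, $\mu_\sigma$ is controlled by the vector $\nabla\x$ of differences between adjacent pixels, taken with periodic boundary conditions.

\begin{proposition}
\label{prop:tv}
For Haar BM3D and all $\x$ and $\sigma>0$,
\begin{equation*}
\mu_\sigma(\x)\le \frac{Cd}{b^2}+C\log b\,\sum_i\min\big\{1,|(\nabla\x)_i|/\sigma\big\}.
\end{equation*}
\end{proposition}

To apply this, take an integer $\ell\ge d/b^2$, and let $T_\ell$ be the $\ell_1$ norm of $\nabla\xb$ after its $\ell$ largest entries in modulus are removed. The sum above is at most $2\ell$ for $\sigma\ge T_\ell/\ell$. Hence, with $s=C\ell\log b$ and $m$ as in the theorem, the error in Corollary \ref{cor:stop} is at most
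\begin{equation*}
C\big(T_\ell\sqrt{(\log b)/\ell}+\nm{\bxi}\big).
\end{equation*}
Up to logarithmic factors, this is the guarantee known for total-variation minimization \cite{NW,KW}. For example, keep $L$, $N$ and $\tau$ fixed and take $b$ of order $d^{1/4}$. Then every piecewise-constant image with $O(\sqrt d)$ jumps is recovered exactly from $O(\sqrt d\log^2d)$ noiseless measurements in model (G).

The order of $m$ in (i) cannot be improved in general. For fixed $b$, we have $\mu_\sigma(\x)=O(\nm{\x}_1/\sigma)$. For noiseless data, \eqref{eq:error} then yields the error $O(\sqrt{\log(ed/m)/m})$ on the unit $\ell_1$ ball, once $m\ge C\log d$. No choice of $m$ linear measurements and decoder achieves a smaller order \cite[Ch.~10]{FR}.

We now turn to the proof. Fix an integer $1\le t\le d$, and let $(\Phi,\Psi)$ range over both stages, all groupings and all weights. Let $\K$ be the closed convex hull of the vectors
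\begin{equation*}
\Phi^\top\bc\ \text{ and }\ \Psi\bc,\qquad \nm{\bc}\le1,\quad\nm{\bc}_1\le\sqrt t.
\end{equation*}
Let $\nm{\cdot}_\K$ be the norm whose unit ball is $\K$, and let $\nm{\be}_*=\sup_{\ba\in\K}\ip{\ba}{\be}$ be its dual. By \eqref{eq:norms} and the identity $\ba=\Psi\Phi\ba$,
\begin{equation}
\label{eq:compare}
\begin{gathered}
\nm{\ba}_*\le C\nm{\ba},\qquad \nm{\ba}\le C\nm{\ba}_\K,\\
\nm{\ba}_\K\le C\sqrt d\,\nm{\ba}.
\end{gathered}
\end{equation}
We also write $\U$ for the set of vectors of Euclidean norm at most one that equal $\Phi^\top\bc$ or $\Psi\bc$ for some $t$-sparse $\bc$ of any size. Neither set depends on $A$, $\xb$ or $\sigma$.

The first lemma takes the place of a Lipschitz condition. It says that BM3D turns an input error that is small in the weak norm $\nm{\cdot}_*$ into an output error that is small in the strong norm $\nm{\cdot}_\K$.

\begin{lemma}
\label{lem:denoiser}
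Let $0<\theta\le\theta_0=\min\{1,\tau/2\}$. If $\mu_\sigma(\xb)\le\theta^2t$ and $\nm{\be}_*\le\theta\sigma\sqrt t$, then
\begin{equation*}
\nm{\D_\sigma(\xb+\be)-\xb}_\K\le C\theta\sigma\sqrt t.
\end{equation*}
The Wiener factors in this call satisfy $\operatorname{tr}\Lambda_2\le C\theta^2t$.
\end{lemma}

The second lemma returns from the strong norm to the weak one with an arbitrarily small factor. Put $B=I-A^\top A$.

\begin{lemma}
\label{lem:isometry}
For $0<\epsilon<1$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $L$ and $N$, such that
\begin{equation}
\label{eq:rip}
|\ip{\ba}{B\ba'}|\le\epsilon
\end{equation}
holds in each of the following situations:
\begin{itemize}
\item[(i)] for all $\ba,\ba'\in\operatorname{conv}(\K\cup\U)$, with probability at least $1-e^{-m/C_\epsilon}$, in model (G) with $m\ge C_\epsilon t\log(ed/t)$;
\item[(ii)] for all $\ba,\ba'\in\K$, with probability at least $1-1/d$, in model (F) with Haar BM3D and $m\ge C_\epsilon t\log^7d$.
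\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $\epsilon$ small in terms of $L$, $N$ and $\tau$. The constants $C$ below do not depend on $\epsilon$. Let $t=\lceil s/\epsilon^2\rceil$. For large $C_0$, we have $t\le d$ and $\beta\le\epsilon$, and Lemma \ref{lem:isometry} applies. We work on its event. For $\ba\in\K$, we have $\nm{A\ba}^2\le\nm{\ba}^2+\epsilon\le C$. Thus, for all $\br$ and $\bxi$,
\begin{equation}
\label{eq:dual}
\nm{B\br}_*\le\epsilon\nm{\br}_\K,\qquad \nm{A^\top\bxi}_*\le C\nm{\bxi}.
\end{equation}

Let $\br_k=\bv_k-\xb$ and $R_k=\sigma_k\sqrt t$, and write the input of the $k$-th denoiser call as $\xb+\be_k$. When $\sigma_k\ge\sigma_*$, we have $\nm{\bxi}\le\epsilon R_k$ and $\mu_{\sigma_k}(\xb)\le\epsilon^2t$. For such $k$ and any $\theta\in[\epsilon,\theta_0]$, Lemma \ref{lem:denoiser} gives
\begin{equation}
\label{eq:step}
\nm{\be_k}_*\le\theta R_k\ \Longrightarrow\ \nm{\br_{k+1}}_\K\le C\theta R_k.
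\end{equation}
Also, \eqref{eq:schedule}, \eqref{eq:compare} and $\epsilon\sqrt t\ge1$ give $\nm{\br_0}_\K\le C\sigma_0\le C\epsilon R_0\le\sqrt\epsilon R_0$.

\emph{Part (a) for ISTA.} Here $\be_k=B\br_k+A^\top\bxi$. Suppose that $\nm{\br_k}_\K\le\sqrt\epsilon R_k$ and $\sigma_k\ge\sigma_*$. Then $\nm{\be_k}_*\le C\epsilon R_k$ by \eqref{eq:dual}. Since $R_k\le2R_{k+1}$, \eqref{eq:step} gives $\nm{\br_{k+1}}_\K\le C\epsilon R_k\le\sqrt\epsilon R_{k+1}$. Induction and \eqref{eq:compare} now prove \eqref{eq:error}.

\emph{Part (a) for ADMM.} Let $\delta=m/d$, so that $\Pi=\delta A^\top A$ is an orthogonal projection. Define
\begin{equation*}
\bg_k=A^\top(\y-A\bv_k)=B\br_k-\br_k+A^\top\bxi.
\end{equation*}
By \eqref{eq:compare} and \eqref{eq:dual}, $\nm{\bg_k}_*\le C(\nm{\br_k}_\K+\nm{\bxi})$. The update \eqref{eq:x} projects $\bv_k-\bu_k$ onto $\{A\x=\y\}$. Together with \eqref{eq:u_new}, this gives
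\begin{gather*}
\x_{k+1}+\bu_k=\bv_k+\delta\bg_k+\Pi\bu_k,\\
\Pi\bu_{k+1}=(\rho_k/\rho_{k+1})(\Pi\bu_k+\delta\bg_{k+1}).
\end{gather*}
For even $k$, put $\bq_k=\kappa\Pi\bu_k$. From \eqref{eq:rho} and $\kappa\delta=1-\delta$, we obtain
\begin{align}
\be_k&=\br_k+\delta\bg_k+\bq_k/\kappa,\label{eq:even}\\
\be_{k+1}&=B\br_{k+1}+A^\top\bxi+\bq_k,\label{eq:odd}\\
\bq_{k+2}&=\beta\big(\bq_k+(1-\delta)\bg_{k+1}+\delta\bg_{k+2}\big).\label{eq:memory}
\end{align}
We propagate, over even $k$, the bounds
\begin{equation}
\label{eq:invariant}
\nm{\br_k}_\K\le\sqrt\epsilon R_k,\qquad\nm{\bq_k}_*\le\epsilon R_k,
\end{equation}
which hold at $k=0$. If they hold at $k$ and $\sigma_k\ge\sigma_*$, then \eqref{eq:even} gives $\nm{\be_k}_*\le C\sqrt\epsilon R_k$. By \eqref{eq:step},
\begin{equation*}
\nm{\br_{k+1}}_\K\le C\sqrt\epsilon R_k.
\end{equation*}
If also $\sigma_{k+1}\ge\sigma_*$, then \eqref{eq:odd} and \eqref{eq:dual} give $\nm{\be_{k+1}}_*\le C\epsilon R_{k+1}$, so
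\begin{equation*}
\nm{\br_{k+2}}_\K\le C\epsilon R_{k+1}\le\sqrt\epsilon R_{k+2}.
\end{equation*}
Finally, \eqref{eq:memory} gives $\nm{\bq_{k+2}}_*\le C\epsilon^{3/2}R_k\le\epsilon R_{k+2}$, which restores \eqref{eq:invariant}. The last two displays and \eqref{eq:compare} prove \eqref{eq:error} for both parities.

\emph{Part (b).} Now $\sigma_*=0$. In cases $S_1$ and $S_3$, $\sigma_k\to0$, so $\bv_k\to\xb$ by (a). Proposition \ref{prop:original}(a) gives $\x_{k+1}+\bu_k-\bv_{k+1}\to\zero$. Hence $\bu_k\to\zero$ by \eqref{eq:u_new}, and then $\x_k\to\xb$.

In case $S_2$, the noise level stays bounded away from zero and we argue differently. The residuals $\Delta_k$ are summable, so the iterates have a limit $(\x,\bv,\bu)$. Passing to the limit in \eqref{eq:u_new} along even and odd $k$ gives
\begin{equation*}
\bu=\kappa(\bu+\x-\bv)=(\beta/\kappa)(\bu+\x-\bv).
\end{equation*}
As $\kappa\ne\beta/\kappa$, we get $\bu=\zero$ and $\x=\bv$. Thus $\be_k$ and $\br_k$ both tend to $\br=\x-\xb$, and $A\br=\zero$. With the operators of the $k$-th call,
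\begin{equation*}
\br_{k+1}=\Psi_2\Lambda_2\Phi_2\be_k+\Psi_2(\Lambda_2-I)\Phi_2\xb.
\end{equation*}
The proof of (a) shows that Lemma \ref{lem:denoiser} applies at every call, so $\operatorname{tr}\Lambda_2^2\le\operatorname{tr}\Lambda_2\le Ct$. By the Cauchy--Schwarz inequality, $\nm{\Lambda_2\Phi_2\be_k}_1\le C\sqrt t\,\nm{\be_k}$, and the first term lies in $C\nm{\be_k}\K$. The second term is $\Psi_2$ applied to a $t$-sparse vector, and its norm is at most $\nm{\br_{k+1}}+C\nm{\be_k}$. It therefore lies in this multiple of $\U$. By \eqref{eq:rip},
\begin{equation*}
\nm{\br_{k+1}}^2-\nm{A\br_{k+1}}^2\le C\epsilon\big(\nm{\br_{k+1}}+\nm{\be_k}\big)^2.
\end{equation*}
In the limit, $\nm{\br}^2\le C\epsilon\nm{\br}^2$. For small $\epsilon$, this forces $\br=\zero$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We use two elementary facts. The first concerns sparse decompositions:
\begin{itemize}
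\item[($*$)] If $\nm{\bc}\le1$ and $\nm{\bc}_1\le\sqrt t$, then $\bc$ is a sum of $t$-sparse vectors whose Euclidean norms add up to at most $2$.
\end{itemize}
To see this, sort the entries by modulus and cut them into consecutive pieces of length $t$. Each piece after the first has norm at most $t^{-1/2}$ times the $\ell_1$ norm of the preceding piece.

Second, if $\bh$ is a normalized Haar wavelet on a square $Q$ of side $n$, then
\begin{equation}
\label{eq:haar}
|\ip{\x}{\bh}|\le\sum_{i\subset Q}|(\nabla\x)_i|,
\end{equation}
where $i$ runs over pairs of adjacent pixels in $Q$. Indeed, $\bh$ takes the values $\pm1/n$, and its two halves in one of the coordinate directions are negatives of each other. Each line in that direction contributes $n/2$ differences of pixel values, with coefficients $\pm1/n$. Each difference is at most the variation of $\x$ along that line inside $Q$.

\subsection{Proof of Lemma \ref{lem:denoiser}}

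Dividing $\xb$ and $\be$ by $\sigma$, and keeping the same groups and weights, we may assume that $\sigma=1$. Consider either stage, with operators $\Phi$, $\Psi$ and $\Lambda=\operatorname{diag}(\alpha_j)$, where $0\le\alpha_j\le1$. Put $\ba=\Phi\xb$, $\bh=\Phi\be$ and $\zeta_j=\min\{1,|a_j|\}$. By hypothesis, $\sum_j\zeta_j\le\theta^2t$.

Let $\bh'$ agree with $\bh$ on its $t$ largest entries in modulus and vanish elsewhere. Then $\Phi^\top\bh'\in\nm{\bh'}\K$, so $\nm{\bh'}^2=\ip{\Phi^\top\bh'}{\be}\le\nm{\bh'}\nm{\be}_*$. Therefore
\begin{equation}
\label{eq:h}
\nm{\bh'}\le\theta\sqrt t,\qquad\nm{\bh-\bh'}_\infty\le\theta.
\end{equation}
Since $\Psi\Phi=I$, the error of the stage is $\Psi\bc$, where
\begin{equation*}
c_j=\alpha_jh_j-(1-\alpha_j)a_j.
\end{equation*}
We will show, for each stage, that there is a vector $\bg$ with $\nm{\bg}\le C\theta\sqrt t$ such that
\begin{equation}
\label{eq:claim}
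\sum_j\alpha_j\le C\theta^2t,\qquad(1-\alpha_j)|a_j|\le C+|g_j|.
\end{equation}

Suppose first that \eqref{eq:claim} holds, with $C\ge1$. Considering $|a_j|\le1$ and $|a_j|>1$ separately, we get $(1-\alpha_j)|a_j|\le\zeta_j(C+|g_j|)$. With $\nu_j=\alpha_j+\zeta_j$, it follows from \eqref{eq:h} that
\begin{equation*}
|c_j|\le\nu_j\big(C+|g_j|+|h'_j|\big).
\end{equation*}
Here $0\le\nu_j\le2$, and both $\sum_j\nu_j$ and $\sum_j\nu_j^2$ are at most $C\theta^2t$. Hence $\nm{\bc}\le C\theta\sqrt t$ and, by the Cauchy--Schwarz inequality, $\nm{\bc}_1\le C\theta^2t\le C\theta t$. By the definition of $\K$,
\begin{equation}
\label{eq:stage}
\nm{\Psi\bc}_\K\le C\theta\sqrt t.
\end{equation}

We now verify \eqref{eq:claim} for the thresholding stage. If $\alpha_j=1$, then $|a_j|>\tau/2$ or $|h_j|>\tau/2$. The first alternative holds for at most $\theta^2t/\theta_0$ indices. In the second, $h_j=h'_j$ by \eqref{eq:h}, so it holds for at most $4\theta^2t/\tau^2$ indices. If $\alpha_j=0$, then $|a_j|\le\tau+1+|h'_j|$. Thus \eqref{eq:claim} holds with $\bg=\bh'$. By \eqref{eq:stage} and \eqref{eq:compare}, the pilot satisfies $\nm{\hat\z-\xb}\le C\theta\sqrt t$.

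For the Wiener stage, take $\bg=\Phi_2(\hat\z-\xb)$, which has norm at most $C\theta\sqrt t$. The pilot coefficients are $a_j+g_j$. Hence
\begin{gather*}
\alpha_j\le\min\{1,(a_j+g_j)^2\}\le2\zeta_j+2g_j^2,\\
(1-\alpha_j)|a_j|\le\frac{|a_j+g_j|}{1+(a_j+g_j)^2}+|g_j|\le\frac12+|g_j|.
\end{gather*}
This proves \eqref{eq:claim}, which includes the bound on $\operatorname{tr}\Lambda_2$. The bound on the output error is \eqref{eq:stage}.

\subsection{Proof of Lemma \ref{lem:isometry}(i)}

Write $E=t\log(ed/t)$. We first divide $\U$ into at most $e^{CE}$ classes of diameter at most $3t/d$. For each $\ba\in\U$, fix a representation as $\Phi^\top\bc$ or $\Psi\bc$, and record four labels.

The first label consists of the stage, the type of representation, and a set $\Omega$ of $t$ indices containing the support of $\bc$. It takes at most $4\binom Jt\le e^{CE}$ values.

Call a reference \emph{active} if it owns an index in $\Omega$, and \emph{relevant} if its search region meets that of an active reference. The vector $\ba$ vanishes outside the active search regions. Inside them, the shares \eqref{eq:share} involve only relevant references. Thus $\ba$ is determined by $\bc$ and by the groups and weights of the relevant references, of which there are at most $L\min\{t,d/b^2\}$.

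The second label lists these groups. Each has at most $(Lb^2+1)^N$ possibilities. Moreover,
\begin{equation*}
\min\{t,d/b^2\}\log(eb^2)\le E.
\end{equation*}
For $t\le d/b^2$ this follows from $b^2\le d/t$, and otherwise from the fact that $t\log(ed/t)$ increases on $(0,d]$. So, given the first label, the second takes at most $e^{CE}$ values.

The third label is a set $H$ of $t$ pixels that includes every $i$ with $|a_i|>t^{-1/2}$, together with a point nearest to $\ba|_H$ in a fixed $(t/d)$-net of the unit ball of $\R^H$. It takes at most $\binom dt(3d/t)^t\le e^{CE}$ values.

The fourth label lists the signs of
\begin{equation}
\label{eq:signs}
a_i-n\,t\,d^{-3/2},\qquad 1\le i\le d,\quad|n|\le\lceil(d/t)^{3/2}\rceil,
\end{equation}
where $n$ is an integer. Fix the first two labels. Then $a_i$ is zero, or linear in $\bc$, or, by \eqref{eq:share}, a bilinear form in $\bc$ and the relevant weights divided by a positive linear form in those weights. After clearing the denominator, each sign in \eqref{eq:signs} is that of a polynomial of degree at most two in $V=(L+1)t$ real variables, some possibly unused.

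Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, states that $M\ge V$ polynomials of degree at most $D$ in $V$ variables realize at most $(8eDM/V)^V$ patterns in $\{-,0,+\}^M$. After padding the list, we can take $M\le Cd(d/t)^{3/2}$. Hence the fourth label also takes at most $e^{CE}$ values. No bound on the ratios of the weights is needed here.

Two vectors with the same labels differ on $H$ by at most $2t/d$ in norm. Outside $H$, their entries lie in the range covered by the thresholds in \eqref{eq:signs}, and so differ by at most $td^{-3/2}$ each. The vectors are therefore within $3t/d$ of each other, as claimed.

Pick one representative from each class. The row space of $A$ is uniformly distributed. By \cite[Lemma 2.2]{DG}, for a fixed unit vector $\ba$ and $0<\epsilon'<1$,
\begin{equation*}
\Pr\big(|\ip{\ba}{B\ba}|>\epsilon'\big)\le2e^{-m\epsilon'^2/12}.
\end{equation*}
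Apply this to the normalized sums and differences of representatives. By polarization and a union bound, $|\ip{\ba}{B\ba'}|\le\epsilon'$ for all pairs of representatives, except with probability $4e^{CE-m\epsilon'^2/12}$. Since $\nm{B}\le d/m$, we then have
\begin{equation*}
|\ip{\ba}{B\ba'}|\le\epsilon'+6t/m\qquad(\ba,\ba'\in\U).
\end{equation*}
By ($*$) and \eqref{eq:norms}, $\K$ is contained in $C$ times the closed convex hull of $\U$. Thus the bound $C(\epsilon'+6t/m)$ holds on $\operatorname{conv}(\K\cup\U)$. Taking $\epsilon'=\epsilon/(2C)$, and then $C_\epsilon$ large, proves (i).

\subsection{Proof of Lemma \ref{lem:isometry}(ii)}

We first show that every column $\ba$ of every $\Phi^\top$ and $\Psi$ satisfies
\begin{equation}
\label{eq:atom}
\nm{\nabla\ba}_1\le C.
\end{equation}
Such a column is a combination, with coefficients of modulus at most $L$, of at most $N$ images of the form $\bh$ or $\pi_{pq}\bh$. Here $\bh$ is a Haar basis function of a block $q$, and the product is pointwise.

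The share $\pi_{pq}$ takes values in $[0,1]$. We claim that its variation along each row or column of $q$ is at most $C$, whatever the weights. At most $NL$ grouped blocks meet $q$. So the line contains at most $2NL$ adjacent pairs $i,i'$ across which one of these blocks begins or ends, and each such pair contributes at most $1$. For any other pair, the same blocks cover both pixels, and \eqref{eq:share} gives
\begin{align*}
|\pi_{pq}(i)-\pi_{pq}(i')|&\le\Big|\log\frac{\pi_{pq}(i)}{\pi_{pq}(i')}\Big|
\le2\max_{q'}\Big|\log\frac{\chi_{q'}(i)}{\chi_{q'}(i')}\Big|\\
&\le2L\sum_{q'}|\chi_{q'}(i)-\chi_{q'}(i')|,
\end{align*}
where $q'$ ranges over the covering blocks. By Assumption \ref{asm:design}, these terms sum to at most $2NL^3$ along the line, proving the claim.

If $\bh$ is supported on a square of side $n$, it has modulus $1/n$ there and changes sign at most once on each line. Thus $\bh$ and $\pi_{pq}\bh$ have variation at most $C/n$ along each of the $2n$ lines meeting the square. This proves \eqref{eq:atom}.

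It follows that every $\ba\in\K$ has $\nm{\nabla\ba}_1\le C\sqrt t$. Let $W$ be the orthonormal Haar transform of the whole image. Summing \eqref{eq:haar} over the squares at each scale, and including the constant basis function, we get
\begin{equation*}
\nm{W\ba}\le C,\qquad\nm{W\ba}_1\le C\sqrt t\log d.
\end{equation*}
Put $t'=\lceil t\log^2d\rceil$. By ($*$), $W\ba$ is a sum of $t'$-sparse vectors whose norms add up to at most $C$. So \eqref{eq:rip} follows if $AW^\top$ has restricted isometry constant at most $\epsilon/C$ of order $2t'$. Note that $2t'\le m\le d$ for large $C_\epsilon$.

We verify this as in \cite{KW}. A periodic difference in direction $l$ multiplies $(F\bh)(\omega)$ by a number of modulus at least $4|\omega^{(l)}|/\sqrt d$, where $\omega^{(l)}$ is the corresponding coordinate of $\omega$. The entries of $F$ have modulus $1/\sqrt d$. Therefore
\begin{equation*}
4\nm{\omega}_\infty\,|(F\bh)(\omega)|\le\nm{\nabla\bh}_1.
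\end{equation*}
Every Haar basis function has $\nm{\nabla\bh}_1\le8$ and $|(F\bh)(\omega)|\le1$. Also, $\sum_\omega(1+\nm{\omega}^2)^{-1}\le C\log d$. Hence the $d$ functions $\omega\mapsto(F\bh)(\omega)/\sqrt{P(\omega)}$, which are orthonormal with respect to $P$, are bounded by $\Theta=C\sqrt{\log d}$.

For an orthonormal system of $d$ functions bounded by $\Theta$, \cite[Thm.~12.31]{FR} states that $m\ge C\Theta^2\epsilon'^{-2}n\log^4d$ independent samples give a normalized sampling matrix whose restricted isometry constant of order $n$ is at most $\epsilon'$, with probability at least $1-d^{-\log^3d}$. Taking $n=2t'$ and $\epsilon'=\epsilon/C$ proves (ii).

\subsection{Proof of Proposition \ref{prop:original}}

Every entry of $(I-\Lambda_1)\Phi_1\z$ has modulus at most $\tau\sigma$. By \eqref{eq:norms} and $\Psi_1\Phi_1=I$, we get $\nm{\z-\hat\z}\le C\sigma\sqrt d$. Every entry of $(I-\Lambda_2)\Phi_2\hat\z$ has modulus at most $\sigma/2$. Part (a) now follows from
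\begin{equation*}
\z-\D_\sigma(\z)=\Psi_2(I-\Lambda_2)\big(\Phi_2\hat\z+\Phi_2(\z-\hat\z)\big).
\end{equation*}

For (b), put $a=\nm{A}^2$. Suppose that $\bv_k=\zero$ and $\nm{\bu_k}\le a\nm{\xb}/\rho_0$, as is true for $k=0$. By \eqref{eq:x}, the input of the denoiser is $\z_k=(A^\top A+\rho_kI)^{-1}A^\top A(\bu_k+\xb)$. Hence
\begin{equation*}
\nm{\z_k}\le\frac{a+\rho_0}{a+\rho_k}\cdot\frac{a\nm{\xb}}{\rho_0}.
\end{equation*}
Since $\rho_k\ge\rho_0$, we have $a+\rho_k\ge\sqrt{\rho_0\rho_k}=\sqrt{\rho_0\lambda}/\sigma_k$. Thus $\nm{\Phi_1\z_k}\le\tau\sigma_k$ whenever $\nm{\xb}$ is below a threshold that does not depend on $k$. The pilot and the Wiener factors then vanish. So $\bv_{k+1}=\zero$ and $\bu_{k+1}=\z_k$, which completes the induction.

\subsection{Proof of Proposition \ref{prop:tv}}

The function $\phi(a)=\min\{1,|a|/\sigma\}$ is subadditive, and $\phi(ca)\le L\phi(a)$ for $|c|\le L$. Each entry of $\Phi\x$ combines at most $N$ Haar coefficients of grouped blocks, with factors of modulus at most $L$, and each such coefficient enters at most $N$ entries. It therefore suffices to bound the sum of $\phi$ over the Haar coefficients of all grouped blocks.

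The constant basis functions contribute at most the number of grouped blocks, which is at most $NLd/b^2$. By \eqref{eq:haar}, a wavelet on a square $Q$ contributes at most $\sum_{i\subset Q}\phi((\nabla\x)_i)$. A pair of adjacent pixels lies in at most $NL$ grouped blocks, and in the supports of at most $3\log_2b$ wavelets of each. Summing gives the result.

\section{Conclusion}
\label{sec:conc}

We showed that BM3D, with all of its data-dependent steps active, recovers transform-sparse images from random measurements when it is used in ISTA, or in a suitably scheduled ADMM, with a decreasing noise level. For noiseless Gaussian measurements of such images, the limit of this ADMM under the adaptive rule is the ground truth in each of the three cases studied in \cite{Chan,GC}. For noisy data or approximate sparsity, Corollary \ref{cor:stop} gives a stopping rule with an error bound.

The result has three limitations. First, sparsity is measured in the worst case over groupings. The theorem shows that block matching cannot destroy recovery, but it does not quantify the gain from good matches. Second, the constants are not optimized, and an image with a nonzero background typically has at least of the order of $d/b^2$ nonzero coefficients. For such images the bounds are informative only for large blocks, and they do not explain the sampling rates seen with $8\times8$ blocks. Third, we do not know whether the monotone penalty of \cite{Chan}, combined with an exact data constraint, also gives exact recovery.

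\end{document}
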